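\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mg}{\mathsf{d}}
\newcommand{\ty}{\mathsf{P}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dmed}{\delta_{\mathrm{med}}}
\newcommand{\dlr}{\delta_{\mathrm{LR}}}

\begin{document}
\title{Universal Outlier Hypothesis Testing: When\\Median-Based Tests Match Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $\M_n$ sequences of length $n$ over a finite alphabet, a known number $\T_n<\M_n/2$ follow an outlier distribution $\mu$ and the others follow a typical distribution $\pi$. The two distributions are unknown and have full support, and the outliers are to be identified. For subexponential $\M_n$, Geiger, Koch, Mihaljevi\'c, and Toller attained the error exponent of the maximum likelihood (ML) test that knows $\pi$ and $\mu$ when $\M_n/n\to\infty$ and $\T_n=o(\M_n)$. For a positive fraction of outliers they attained it only as a ``typical'' exponent. Here it is shown that the ML exponent is attainable in the ordinary sense whenever $\M_n\to\infty$, at any speed, and $\M_n-2\T_n\ge2$. The main result goes beyond exponents. If $\T_n\to\infty$ and $\M_n-2\T_n\ge3$, then a median-based test of near-linear complexity attains the ML \emph{error probability} up to a factor $1+o(1)$, provided that this probability decays exponentially. For subexponential $\M_n$ and alphabets of at least three letters, the two conditions are also necessary for any test to attain this factor for all pairs of distributions.
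\end{abstract}

\section{Introduction}
In the outlier hypothesis testing problem of Li, Nitinawarat, and Veeravalli \cite{Li}, one is given $\M$ independent sequences, each made of $n$ independent and identically distributed (i.i.d.) letters. Exactly $\T<\M/2$ sequences have the \emph{outlier distribution} $\mu$, and the remaining ones have the \emph{typical distribution} $\pi\neq\mu$. A test $\delta$ must name the set of outliers, and it is judged by its maximal error probability $\epsilon(\delta)$. The benchmark is the error probability $\epsilon^*$ of the maximum likelihood (ML) test, which knows both distributions. For fixed $\M$, it decays with exponent $2B(\pi,\mu)$ \cite[Prop.~7]{Li}, where
\begin{equation}
B(\pi,\mu)\triangleq-\log\sum_{y}\sqrt{\pi(y)\mu(y)}
\end{equation}
is the Bhattacharyya distance. A \emph{universal} test may use neither $\pi$ nor $\mu$. The exponent of the universal generalized likelihood ratio test approaches $2B(\pi,\mu)$ if one lets first $n$ and then $\M$ tend to infinity \cite[Th.~10]{Li}.

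Geiger, Koch, Mihaljevi\'c, and Toller \cite{GKMT} let $\M=\M_n$ and $\T=\T_n$ vary with $n$, subject to $\log\M_n=o(n)$. Their tests estimate $\pi$ and select the $\T_n$ sequences whose types are farthest from the estimate. With the mean of all types as the estimate, they obtain the exponent $2B(\pi,\mu)$ if $\M_n/n\to\infty$ and $\T_n=o(\M_n)$ \cite[Th.~1]{GKMT}. For arbitrary $\T_n<\M_n/2$, they compute a median from a separate part of the data and obtain $2B(\pi,\mu)$ as a \emph{typical} error exponent \cite[Th.~2]{GKMT}. This criterion averages the logarithm of the conditional error probability over the estimate, so it ignores rare failures of the estimate.

Other work on the problem treats low-complexity clustering tests \cite{Bu,Diao}, tests with a reject option \cite{Zhou}, and consistency for many continuous-valued sequences \cite{Zou}. Wang \cite{Wang} allows exponentially many sequences, but asks for the distribution of a single outlier rather than for its index. Closest in aim to our main result is the work of Boroumand and Guill\'en i F\`abregas \cite{BG}. They attain the prefactor of the likelihood ratio test in Neyman--Pearson classification with a known null distribution and labeled training data. In our problem, neither is available.

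We strengthen the results of \cite{GKMT} for a growing number of sequences in three ways. Throughout, the alphabet is finite, $\T_n$ is known, and, unless stated otherwise, $\pi$ and $\mu$ have full support.
\begin{enumerate}
\item The ML exponent is universally attainable, in the ordinary sense, whenever $\M_n\to\infty$ and $\M_n-2\T_n\ge2$ (Corollary~\ref{cor:exp}). The growth of $\M_n$ is unrestricted. If $\T_n\le c\M_n$ with $c<1/2$, then the single-step median-based test, whose analysis was left open in \cite{GKMT}, already suffices (Theorem~\ref{thm:median}).
\item If $\T_n\to\infty$, however slowly, and $\M_n-2\T_n\ge3$, then a universal test $\dlr$ satisfies
\begin{equation}\label{eq:goal}
\epsilon(\dlr)=(1+o(1))\,\epsilon^*
\end{equation}
for every pair for which $\epsilon^*$ decays exponentially (Theorem~\ref{thm:main}). For subexponential $\M_n$, this means every pair.
\item For subexponential $\M_n$ and at least three letters, no test attains \eqref{eq:goal} for all pairs unless $\T_n\to\infty$ and, eventually, $\M_n-2\T_n\ge3$ (Theorem~\ref{thm:converse}).
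\end{enumerate}

Several ingredients have precedents. Medians of types are taken from \cite{GKMT}. Measuring a universal test by the ratio $\epsilon(\delta)/\epsilon^*$ is in the spirit of Feder and Merhav \cite{FM}. Refining a rough partition by estimated likelihoods is common in clustering, where it gives optimal exponents for the fraction of mislabeled items \cite{Gao,Dreveton}. Our tail estimates use the tilting method of Bahadur and Ranga Rao \cite{BR}. Two of our converses exchange the roles of $\pi$ and $\mu$, as was done for $\M=3$ in \cite[Ex.~1]{Li}. The third is modeled on Le Cam's treatment of superefficiency \cite{LeCam}.

Section~\ref{sec:setup} fixes the model and finds the ML exponent. Sections~\ref{sec:median} and~\ref{sec:lr} analyze the two tests, Section~\ref{sec:converse} gives the converses, and Section~\ref{sec:complexity} discusses complexity. The longer proofs are collected in the appendices.

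\section{Setup}\label{sec:setup}
The alphabet $\set{Y}$ has $k\ge2$ letters, and logarithms are natural. A pair $(\pi,\mu)$ is \emph{admissible} if $\pi\ne\mu$ and both have full support. The pair does not vary with $n$. We assume $1\le\T_n<\M_n/2$ and call
\begin{equation}
\mg_n\triangleq\M_n-2\T_n
\end{equation}
the \emph{margin}. We say that $\M_n$ is subexponential if $\log\M_n=o(n)$. All results and proofs remain valid when $n$ runs through a subsequence.

For $\set{A}\subseteq[\M_n]\triangleq\{1,\dots,\M_n\}$, let $P_{\set{A}}$ be the law under which the sequences are independent, those indexed by $\set{A}$ are i.i.d.\ $\mu$, and the others are i.i.d.\ $\pi$. The type of sequence $j$ is $\ty_j$, and $\N_j\triangleq n\ty_j$ is its vector of letter counts. A test is a possibly randomized map from the observations to the family $\bar{\set{S}}$ of $\T_n$-element subsets of $[\M_n]$. We put
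\begin{align}
\epsilon(\delta)&\triangleq\max_{\set{S}\in\bar{\set{S}}}P_{\set{S}}(\delta\ne\set{S}),\\
\alpha(\delta)&\triangleq\varliminf_{n\to\infty}-\frac1n\log\epsilon(\delta),
\end{align}
and write $\epsilon_{\pi,\mu}(\delta)$ when the pair matters. The limit inferior is more demanding than the limit superior used in \cite{GKMT}. Whenever a test sorts the sequences, it breaks ties uniformly at random.

The ML test outputs a uniformly chosen maximizer of the likelihood. It minimizes the error probability averaged over $\bar{\set{S}}$, and its error probability $\epsilon^*$ is the same for all $\set{S}$. Hence $\epsilon(\delta)\ge\epsilon^*$ for every test. For an admissible pair, the ML test selects the $\T_n$ largest of the scores
\begin{equation}
L_j\triangleq\ip{\N_j}{\ell},\qquad \ell(y)\triangleq\log\frac{\mu(y)}{\pi(y)}.
\end{equation}

For such a pair and real $s$, define
\begin{equation}
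\psi(s)\triangleq\log\sum_y\pi(y)e^{s\ell(y)},\qquad Q_s\triangleq\pi e^{s\ell-\psi(s)}.
\end{equation}
Then $Q_0=\pi$, $Q_1=\mu$, $\psi'(s)=\ip{Q_s}{\ell}$, and $\psi''>0$. We abbreviate $B=B(\pi,\mu)=-\psi(1/2)$. The Chernoff information is $C\triangleq-\psi(s_0)$, where $s_0\in(0,1)$ minimizes $\psi$. From the identity
\[
(1-s)D(Q\|\pi)+sD(Q\|\mu)=D(Q\|Q_s)-\psi(s)
\]
one obtains the standard formulas
\begin{align}
2B&=\min_Q\{D(Q\|\pi)+D(Q\|\mu)\},\label{eq:B}\\
C&=\min_Q\max\{D(Q\|\pi),D(Q\|\mu)\},\label{eq:C}
\end{align}
with minimizers $Q_{1/2}$ and $Q_{s_0}$. Inserting $Q_{1/2}$ in \eqref{eq:C} shows that $C<2B$. Formula \eqref{eq:B} also holds if $\mu$ has zeros.

To cover all growth rates, let $R_n\triangleq\frac1n\log\M_n$, $r_n\triangleq\frac1n\log\T_n$, and
\begin{equation}\label{eq:alpha}
\alpha_n^*\triangleq\min_Q\bigl\{[D(Q\|\mu)-r_n]^++[D(Q\|\pi)-R_n]^+\bigr\}.
\end{equation}
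By \eqref{eq:B}, $2B-2R_n\le\alpha_n^*\le2B$. In particular, $\alpha_n^*\to2B$ for subexponential $\M_n$. The following benchmark is a routine application of the method of types.

\begin{lemma}\label{lem:ml}
If $\pi$ has full support and $\mu\neq\pi$, then $\epsilon^*=e^{-n\alpha_n^*+o(n)}$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:ml}.
\end{IEEEproof}

\section{Median-Based Test}\label{sec:median}
For $\set{A}\subseteq[\M_n]$, let $m_{\set{A}}(y)$ be the median of the numbers $\ty_j(y)$, $j\in\set{A}$, and let
\begin{equation}
\bar{\ty}_{\set{A}}(y)\triangleq\frac{m_{\set{A}}(y)}{\sum_{y'}m_{\set{A}}(y')}.
\end{equation}
If one of our tests encounters an empty set or a vanishing median, it outputs a uniformly random member of $\bar{\set{S}}$. The single-step median-based test $\dmed$ of \cite{GKMT} selects the $\T_n$ largest values of $D(\ty_j\|\bar{\ty}_{[\M_n]})$.

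\begin{theorem}\label{thm:median}
Suppose that $\mg_n\to\infty$ and $\log(\M_n/\mg_n)=o(n)$. Then, for every $\pi$ with full support and every $\mu\ne\pi$, possibly with zeros,
\begin{equation}
\epsilon(\dmed)=e^{-n\alpha_n^*+o(n)}.
\end{equation}
In particular, $\alpha(\dmed)=2B$ if $\M_n$ is subexponential and $\mg_n\to\infty$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:median}.
\end{IEEEproof}

The hypotheses are weaker than those of \cite[Th.~1]{GKMT}. They hold whenever $\M_n\to\infty$ and $\T_n\le c\M_n$ with $c<1/2$. The discussion in \cite{GKMT} predicts a poor exponent for $\dmed$, but the bound behind that prediction, \cite[Lemma~1]{GKMT}, lets a single typical sequence displace the median. In fact, at least $\mg_n/2$ typical sequences must deviate together.

\section{Median-Based Likelihood Ratio Test}\label{sec:lr}
To approach $\epsilon^*$ itself, we estimate both distributions. The test $\dlr$ has three steps.

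\emph{1) Rough split.} If $\T_n\le\M_n/4$, let $\set{A}$ be the output of $\dmed$. Otherwise, let $q^-(y)$ and $q^+(y)$ be the $\lceil\M_n/8\rceil$-th smallest and the $\lceil\M_n/8\rceil$-th largest of $\ty_1(y),\dots,\ty_{\M_n}(y)$. Let $y^*$ be the first letter that maximizes $q^+-q^-$, and put
\[
\set{A}\triangleq\bigl\{j\colon \ty_j(y^*)>\tfrac12\bigl(q^-(y^*)+q^+(y^*)\bigr)\bigr\}.
\]

\emph{2) Scores.} For every $j$, compute
\begin{equation}
\hat L_j\triangleq\sum_y\N_j(y)\log\frac{\bar{\ty}_{\set{A}}(y)}{\bar{\ty}_{\set{A}^c}(y)}.
\end{equation}

\emph{3) Decision.} The \emph{middle sum} of the scores is their sum after removal of the $\T_n$ largest and the $\T_n$ smallest. If $\T_n>\M_n/4$ and the middle sum is positive, output the indices of the $\T_n$ smallest scores. In all other cases, output the indices of the $\T_n$ largest.

This test is \emph{symmetric}: permuting the sequences permutes the law of the output in the same way. The next lemma compares any symmetric test with the ML test. It shows that misordering nearly equal scores costs only a small fraction of $\epsilon^*$, so we shall never need a formula for the prefactor of $\epsilon^*$. For $\set{S}=[\T_n]$, put
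\begin{equation}
a\triangleq\min_{i\in\set{S}}L_i,\qquad b\triangleq\max_{j\notin\set{S}}L_j.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $(\pi,\mu)$ be admissible, $\delta$ symmetric, and $h>0$. Let $\set{H}$ be the event that $b\le a$ and that $L_i-L_j>h$ for some $i\in\set{S}\setminus\delta$ and $j\in\delta\setminus\set{S}$. Then
\begin{equation}
\epsilon(\delta)\le e^h\epsilon^*+P_{\set{S}}(\set{H}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:compare}.
\end{IEEEproof}

We can now state the main result. By Lemma~\ref{lem:ml}, its assumption on $\alpha_n^*$ says that $\epsilon^*$ decays exponentially. This is automatic for subexponential $\M_n$.

\begin{theorem}\label{thm:main}
Let $\T_n\to\infty$, and let $(\pi,\mu)$ be an admissible pair with $\varliminf_n\alpha_n^*>0$.
\begin{enumerate}
\item[(a)] If $\mg_n\ge3$ for all large $n$, then
\begin{equation}
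\lim_{n\to\infty}\frac{\epsilon(\dlr)}{\epsilon^*}=1.
\end{equation}
\item[(b)] If $\mg_n=2$ for all $n$, then $\epsilon(\dlr)=e^{-n\alpha_n^*+o(n)}$.
\item[(c)] If $\mg_n=1$ for all $n$, then $\epsilon(\dlr)\le e^{-n(C-R_n)+o(n)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:main}.
\end{IEEEproof}

The proof of (a) needs estimates that are accurate to $o(n^{-1/2})$ even on the rare event that the ML test errs. On that event, some type is far from its distribution. One such type shifts a mean of $\T_n$ types by order $1/\T_n$, which is too much for our argument when $\T_n$ grows slowly. This is why Step~2 uses medians.

\begin{corollary}\label{cor:exp}
Let $\M_n\to\infty$ and $\mg_n\ge2$ for all large $n$. Let $\delta$ be $\dmed$ if $\T_n\le\M_n/4$ and $\dlr$ otherwise. Then $\epsilon(\delta)=e^{-n\alpha_n^*+o(n)}$ for every admissible pair.
\end{corollary}
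\begin{IEEEproof}
It suffices to consider subsequences on which the same test is used throughout and $\alpha_n^*$ converges. If the limit is zero, use $\epsilon^*\le\epsilon(\delta)\le1$ and Lemma~\ref{lem:ml}. Otherwise, use Theorem~\ref{thm:median} when $\T_n\le\M_n/4$, and Theorem~\ref{thm:main}(a),(b) when $\T_n>\M_n/4$.
\end{IEEEproof}

\section{Converse Results}\label{sec:converse}
The conditions on $\mg_n$ and $\T_n$ come from the problem and not from our tests.

\begin{theorem}\label{thm:converse}
Let $\M_n$ be subexponential, and let $\delta$ be any sequence of universal tests.
\begin{enumerate}
\item[(a)] If $\mg_n=1$ for all $n$, then for every admissible pair,
\[
\max\{\epsilon_{\pi,\mu}(\delta),\epsilon_{\mu,\pi}(\delta)\}\ge e^{-nC+o(n)}.
\]
\item[(b)] Let $\mg_n=2$ for all $n$, let $\pi$ have full support, and let $\mu$ arise from $\pi$ by exchanging two unequal entries. Then
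\[
\varliminf_{n\to\infty}\max\left\{\frac{\epsilon_{\pi,\mu}(\delta)}{\epsilon^*_{\pi,\mu}},\frac{\epsilon_{\mu,\pi}(\delta)}{\epsilon^*_{\mu,\pi}}\right\}\ge\frac32.
\]
\item[(c)] Let $k\ge3$, let $\T_n$ be bounded, and fix $\pi$ with full support. Then the set of $\mu$ for which $\epsilon_{\pi,\mu}(\delta)/\epsilon^*_{\pi,\mu}\to1$ has Lebesgue measure zero.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:converse}.
\end{IEEEproof}

Part (a) shows that, for subexponential $\M_n$, the exponent $C$ in Theorem~\ref{thm:main}(c) cannot be improved for both orderings of a pair. Since $C<2B$, applying Theorem~\ref{thm:converse} along subsequences and combining it with Theorem~\ref{thm:main} and Corollary~\ref{cor:exp} gives two characterizations.

\begin{corollary}\label{cor:iff}
Let $\M_n$ be subexponential.
\begin{enumerate}
\item[(a)] Suppose that $\M_n\to\infty$. A universal test with $\alpha(\delta)=2B$ for all admissible pairs exists if and only if $\mg_n\ge2$ for all large $n$.
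\item[(b)] Suppose that $k\ge3$. A universal test with $\epsilon(\delta)/\epsilon^*\to1$ for all admissible pairs exists if and only if $\T_n\to\infty$ and $\mg_n\ge3$ for all large $n$.
\end{enumerate}
\end{corollary}

For binary alphabets, the conditions in (b) remain sufficient and the margin condition remains necessary. We do not decide whether $\T_n\to\infty$ is necessary in that case.

\section{Computational Complexity}\label{sec:complexity}
Forming all types takes $\set{O}((n+k)\M_n)$ operations. After that, either test sorts $\set{O}(k)$ lists of at most $\M_n$ numbers and evaluates $\set{O}(\M_n)$ sums of $k$ terms. The total is $\set{O}(n\M_n+k\M_n\log\M_n)$ arithmetic operations. Thus, under the hypotheses of Theorem~\ref{thm:main}(a), the ML error probability is attained at the same order of cost as that of the tests in \cite{GKMT}, and without splitting the samples.

\appendices

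\section{Proof of Lemma~\ref{lem:ml}}\label{app:ml}
In all appendices we drop the subscript from $\M_n$, $\T_n$, and $\mg_n$. Unless stated otherwise, $\set{S}=[\T]$, and $P$ and $\E$ refer to $P_{\set{S}}$.

There are at most $(n+1)^k$ types. An i.i.d.\ $\theta$ sequence has type $Q$ with probability between $(n+1)^{-k}e^{-nD(Q\|\theta)}$ and $e^{-nD(Q\|\theta)}$ \cite[Sec.~11.1]{CT}. For $\gamma\ge0$, let $\set{E}_\gamma$ be the event that $D(\ty_i\|\pi)\le D(\ty_j\|\pi)+\gamma$ for some $i\in\set{S}$ and $j\notin\set{S}$. Summing over the type $Q$ of the outlier gives
\begin{align}
P(\set{E}_\gamma)&\le\sum_Q\min\{1,\T e^{-nD(Q\|\mu)}\}\nonumber\\
&\qquad\times\min\{1,\M(n+1)^ke^{-n(D(Q\|\pi)-\gamma)}\}\nonumber\\
&\le(n+1)^{2k}e^{-n(\alpha_n^*-\gamma)}.\label{eq:Egamma}
\end{align}
The test that sorts by $D(\ty_j\|\pi)$ errs only on $\set{E}_0$. This proves the upper bound on $\epsilon^*$.

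If an outlier and a typical sequence have the same type, then exchanging them preserves the likelihood, and the ML test errs with conditional probability at least $1/2$. Since $1-(1-p)^m\ge\frac12\min\{1,mp\}$ and $\M-\T\ge\M/2$, every type $Q$ satisfies
\[
\epsilon^*\ge\frac{e^{-n[D(Q\|\mu)-r_n]^+-n[D(Q\|\pi)-R_n]^+}}{16(n+1)^{2k}}.
\]
A minimizer in \eqref{eq:alpha} lies in the face of the simplex spanned by the support of $\mu$. It is within sup-distance $1/n$ of a type in that face, and both divergences are uniformly continuous on the face. The lower bound follows.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:median}}\label{app:median}
We record two facts that are also used later. First, among $m$ independent events of probability at most $p$, the Chernoff bound gives, for $t>0$,
\begin{equation}\label{eq:count}
\Pr(\text{at least $t$ of the events occur})\le(emp/t)^t.
\end{equation}
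Second, let $\theta$ be a distribution with smallest entry $\theta_{\min}>0$, and suppose that $\|m_{\set{A}}-\theta\|_\infty\le x\le\theta_{\min}/2$. The ratios $m_{\set{A}}(y)/\theta(y)$ and their $\theta$-average $\sum_ym_{\set{A}}(y)$ are then within $x/\theta_{\min}$ of one. As $|\log(1+z)|\le2|z|$ for $|z|\le1/2$,
\begin{equation}\label{eq:normalize}
\|\log(\bar{\ty}_{\set{A}}/\theta)\|_\infty\le4x/\theta_{\min}.
\end{equation}

Fix $0<\gamma\le\pi_{\min}/2$. If $m_{[\M]}(y)$ differs from $\pi(y)$ by more than $\gamma$, then so do at least $\M/2$ of the numbers $\ty_j(y)$. At least $\M/2-\T=\mg/2$ of these belong to typical sequences. By Hoeffding's inequality \cite{Hoeffding} and \eqref{eq:count},
\begin{align}
P(\|m_{[\M]}-\pi\|_\infty>\gamma)&\le k\Bigl(\frac{4e\M}{\mg}e^{-2n\gamma^2}\Bigr)^{\mg/2}\nonumber\\
&\le ke^{-n\gamma^2\mg/2}\label{eq:medconc}
\end{align}
for large $n$, because $\log(\M/\mg)=o(n)$.

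Outside this event, \eqref{eq:normalize} shows that $D(Q\|\bar{\ty}_{[\M]})$ is within $4\gamma/\pi_{\min}$ of $D(Q\|\pi)$ for every $Q$. An error then implies $\set{E}_{8\gamma/\pi_{\min}}$. Since $\mg\to\infty$ and $\alpha_n^*\le2B$, the bound \eqref{eq:medconc} is negligible compared with \eqref{eq:Egamma}. Letting $\gamma\downarrow0$ gives the upper bound on $\epsilon(\dmed)$, and Lemma~\ref{lem:ml} gives the lower bound.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
In this proof, the true set $\Sigma$ is uniform on $\bar{\set{S}}$. Its posterior is $\omega(\set{A})\propto\exp\sum_{i\in\set{A}}L_i$. Let $\delta^*$ be the ML output. By symmetry,
\[
\epsilon^*=\E[1-\omega(\delta^*)],\qquad\epsilon(\delta)-\epsilon^*=\E[\omega(\delta^*)-\omega(\delta)].
\]
Let $\set{H}'$ be the event that $L_i-L_j>h$ for some $i\in\delta^*\setminus\delta$ and $j\in\delta\setminus\delta^*$.

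Outside $\set{H}'$, match the elements of $\delta^*\setminus\delta$ with those of $\delta\setminus\delta^*$. The score differences $g_1,\dots,g_m$ of the matched pairs lie in $[0,h]$. Exchanging only pair $t$ turns $\delta^*$ into a set of posterior probability $\omega(\delta^*)e^{-g_t}$. These $m$ sets differ from each other and from $\delta^*$. Therefore
\begin{align*}
\omega(\delta^*)-\omega(\delta)&=\omega(\delta^*)\bigl(1-e^{-\sum_tg_t}\bigr)\\
&\le\omega(\delta^*)\sum_t(1-e^{-g_t})\\
&\le(e^h-1)\sum_t\omega(\delta^*)e^{-g_t}\\
&\le(e^h-1)(1-\omega(\delta^*)).
\end{align*}
The complement of $\set{H}'$ thus contributes at most $(e^h-1)\epsilon^*$ to $\epsilon(\delta)-\epsilon^*$.

The event $\set{H}'$ contributes at most $\E[\omega(\delta^*)\mathbf{1}_{\set{H}'}]=\Pr(\Sigma=\delta^*,\set{H}')$. By symmetry we may condition on $\Sigma=\set{S}$, and then this event implies $\set{H}$.\hfill\IEEEQED

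\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change between occurrences. The constants $K_0,K_1,K_2$ depend only on $(\pi,\mu)$.

\subsection{An estimate for one sequence}
Consider one sequence with counts $\N$ and score $L=\ip{\N}{\ell}$. For $x$ in $\set{I}_n\triangleq[n\psi'(-1),n\psi'(2)]$, define $s(x)\in[-1,2]$ by $n\psi'(s(x))=x$, and put
\begin{equation}
W(x)\triangleq n^{-1/2}\|\N-nQ_{s(x)}\|_1.
\end{equation}
We write $W_j(x)$ for this quantity for sequence $j$. Since $\psi''$ is bounded away from zero on $[-1,2]$,
\begin{equation}\label{eq:lip}
n\|Q_{s(x)}-Q_{s(x')}\|_1\le K_1|x-x'|,\quad x,x'\in\set{I}_n.
\end{equation}

Let $\Pr_s$ refer to i.i.d.\ $Q_s$ letters. By the Berry--Esseen theorem \cite[Ch.~XVI.5]{Feller}, the distribution function of $L$ under $\Pr_s$ is within $K/\sqrt n$ of that of a Gaussian with mean $n\psi'(s)$ and variance $n\psi''(s)$, uniformly in $s\in[-1,2]$. Hence, for all real $z$ and $\lambda\ge0$,
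\begin{equation}\label{eq:BEup}
\Pr\nolimits_s(|L-z|\le\lambda)\le K(\lambda+1)/\sqrt n.
\end{equation}
Moreover, for a large enough constant $\lambda_0$, either sign, and all large $n$,
\begin{equation}\label{eq:BElow}
\Pr\nolimits_s\bigl(0<\pm(L-n\psi'(s))\le\lambda_0\bigr)\ge c/\sqrt n.
\end{equation}

\begin{lemma}\label{lem:local}
Let the sequence be i.i.d.\ $\pi$ or i.i.d.\ $\mu$. For all large $n$, uniformly in $x\in\set{I}_n$, $u\ge0$, and $h>0$,
\begin{multline}
\Pr\bigl(\max\{h,|L-x|\}\le uW(x)\bigr)\\
\le\frac{K_2u}{h}e^{K_2u^2}\min\{\Pr(L>x),\Pr(L<x)\}.
\end{multline}
\end{lemma}
\begin{IEEEproof}
Write $s=s(x)$ and $W=W(x)$, and cut the sequence into two halves whose lengths differ by at most one. If $W\ge w$, then in one of the halves some letter count deviates from its $\Pr_s$-mean by at least $w\sqrt n/(2k)$. Apply Hoeffding's inequality to that half and, conditionally on it, \eqref{eq:BEup} to the other half. This gives, for $w,\lambda\ge0$,
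\begin{equation}\label{eq:joint}
\Pr\nolimits_s(W\ge w,\,|L-x|\le\lambda)\le\frac{K(\lambda+1)}{\sqrt n}e^{-w^2/(2k^2)}.
\end{equation}

The density of $\Pr$ with respect to $\Pr_s$ has the form $Ze^{t(L-x)}$, where $Z>0$ is not random and $t\in\{-s,1-s\}$, so $|t|\le2$. Split the event of the lemma according to the integer $w\ge1$ with $w-1\le W<w$. On each nonempty piece, $|L-x|\le uw$ and $1\le uw/h$. By \eqref{eq:joint}, the probability of the event is at most
\[
\frac{KZ}{\sqrt n}\sum_{w\ge1}\frac{uw}{h}(uw+1)e^{2uw-(w-1)^2/(2k^2)}.
\]
Using $uw+1\le e^{uw}$ and $3uw\le w^2/(4k^2)+9k^2u^2$, we bound this by $KZn^{-1/2}(u/h)e^{9k^2u^2}$. By \eqref{eq:BElow}, both $\Pr(L>x)$ and $\Pr(L<x)$ are at least $cZe^{-2\lambda_0}n^{-1/2}$.
\end{IEEEproof}

\subsection{The rough split}
Fix $h,\eta>0$. Choose $0<\beta\le1/100$ such that
\begin{equation}\label{eq:beta}
\tfrac12-5\beta>\Phi(-2\eta),
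\end{equation}
where $\Phi$ is the standard normal distribution function. Fix $0<\alpha_0<\varliminf_n\alpha_n^*$. We take $\gamma>0$ small, depending only on $(\pi,\mu,\alpha_0)$, and then $n$ large. In particular, $\beta\T\ge1$. Setting $Q=\mu$ in \eqref{eq:alpha} shows that $R_n\le D(\mu\|\pi)-\alpha_0$. Put $D_0\triangleq D(\mu\|\pi)-\alpha_0/2$.

We call $\set{S}$ and $\set{S}^c$ the two \emph{classes}. Let $\theta_j\in\{\mu,\pi\}$ be the distribution of sequence $j$, and call $j$ \emph{regular} if $\|\ty_j-\theta_j\|_\infty\le\gamma$. Let $\set{G}$ be the event that
\begin{itemize}
\item each class $\set{C}$ has at most $\beta|\set{C}|$ irregular members, and
\item at most $\beta\T$ typical sequences have $D(\ty_j\|\pi)\ge D_0$.
\end{itemize}
By \eqref{eq:count}, Hoeffding's inequality, and the method of types,
\begin{multline*}
P(\set{G}^c)\le2\bigl(2ek\beta^{-1}e^{-2n\gamma^2}\bigr)^{\beta\T}\\
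+\bigl(e(n+1)^ke^{-n\alpha_0/2}\bigr)^{\beta\T}\le e^{-cn\T}.
\end{multline*}
Since $\T\to\infty$ and $\epsilon^*\ge e^{-2nB-o(n)}$,
\begin{equation}\label{eq:G}
P(\set{G}^c)=o(\epsilon^*).
\end{equation}

We claim that on $\set{G}$ there is a set $\set{A}'\in\{\set{A},\set{A}^c\}$, equal to $\set{A}$ if $\T\le\M/4$, such that
\begin{equation}\label{eq:rough}
|\set{A}'\triangle\set{S}|\le4\beta\T.
\end{equation}

Suppose first that $\T\le\M/4$. The regular typical sequences form a strict majority, so $\|m_{[\M]}-\pi\|_\infty\le\gamma$. By \eqref{eq:normalize} and continuity, for small $\gamma$ the test $\dmed$ ranks every regular outlier above every typical sequence with $D(\ty_j\|\pi)<D_0$. If $\set{A}$ contains such a typical sequence, then it contains all regular outliers, and $|\set{S}\setminus\set{A}|\le\beta\T$. If it does not, then $|\set{A}\setminus\set{S}|\le\beta\T$. The two set differences have the same size, so \eqref{eq:rough} holds.

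Suppose next that $\T>\M/4$. Fewer than $\M/8$ sequences are irregular, and each class has at least $\M/8$ regular members. Hence $q^+(y)$ and $q^-(y)$ are within $\gamma$ of the larger and the smaller of $\pi(y)$ and $\mu(y)$, respectively. It follows that $|\mu(y^*)-\pi(y^*)|\ge\|\mu-\pi\|_\infty-4\gamma$, and that the threshold defining $\set{A}$ is within $\gamma$ of $(\mu(y^*)+\pi(y^*))/2$. For $\gamma<\|\mu-\pi\|_\infty/8$, the threshold separates the regular members of the two classes. At most $\beta\M\le4\beta\T$ sequences are misplaced, which proves \eqref{eq:rough}.

\subsection{Accuracy of the medians}
For $\set{J}\subseteq[\M]$ and $t\in\{2,3,5\}$, consider the numbers $v\ge0$ with the following property: for some class $\set{C}$, letter $y$, and sign $\sigma$, at least $(\frac12-t\beta)|\set{C}|$ indices $j\in\set{C}\setminus\set{J}$ satisfy
\begin{equation}\label{eq:V}
\sigma\sqrt n\,(\ty_j(y)-\theta_j(y))\ge v.
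\end{equation}
Let $V_t(\set{J})$ be the largest such $v$, or zero if there is none, and let $V_t\triangleq V_t(\emptyset)$. The variable $V_t(\set{J})$ does not depend on the sequences in $\set{J}$. Counting the discarded indices gives
\begin{equation}\label{eq:sandwich}
V_2\le V_3(\{j\})\le V_3\le V_5(\set{J})\le V_5
\end{equation}
for every $j$, and for every $\set{J}$ that contains at most a fraction $2\beta$ of each class.

On $\set{G}$, at least $|\set{A}'|/2$ members of $\set{A}'$ have $\ty_j(y)\ge m_{\set{A}'}(y)$. The number of outliers among them is at least
\[
\frac{|\set{A}'|}{2}-|\set{A}'\setminus\set{S}|=\frac{\T-|\set{A}'\triangle\set{S}|}{2}\ge\bigl(\tfrac12-2\beta\bigr)\T,
\]
so one of them is a regular outlier. The same holds for $\ty_j(y)\le m_{\set{A}'}(y)$. Thus
\[
\|m_{\set{A}'}-\mu\|_\infty\le\min\{\gamma,V_2/\sqrt n\}.
\]
The same argument bounds $\|m_{(\set{A}')^c}-\pi\|_\infty$ by the same quantity. In particular, all steps of the test are defined on $\set{G}$. Put
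\[
\tilde\ell\triangleq\log\bigl(\bar{\ty}_{\set{A}'}/\bar{\ty}_{(\set{A}')^c}\bigr),\qquad\tilde L_j\triangleq\ip{\N_j}{\tilde\ell}.
\]
Then $\tilde L=\hat L$ if $\set{A}'=\set{A}$, and $\tilde L=-\hat L$ otherwise. By \eqref{eq:normalize}, on $\set{G}$,
\begin{equation}\label{eq:ell}
\|\tilde\ell-\ell\|_\infty\le K_0\min\{\gamma,V_2/\sqrt n\},
\end{equation}
where $K_0\triangleq4/\pi_{\min}+4/\mu_{\min}$.

Let $\kappa(v)$ be the factor $(K_2u/h)e^{K_2u^2}$ of Lemma~\ref{lem:local} at $u=4K_0v$, and let $\kappa_\eta(v)\triangleq\kappa(v)\I{v\ge\eta}$. Both functions are nondecreasing. We shall need that
\begin{equation}\label{eq:UI}
\E[\kappa_\eta(V_5)]\to0.
\end{equation}
For a single index, the central limit theorem shows that the probability of \eqref{eq:V} at $v=\eta$ has a limit of at most $\Phi(-2\eta)$, since the variance is at most $1/4$. Both classes grow, so \eqref{eq:beta} and Chebyshev's inequality give $P(V_5\ge\eta)\to0$. For $v\ge2$, Hoeffding's inequality and a union bound over subsets of a class give
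\[
P(V_5\ge v)\le2k\sum_{\set{C}}2^{|\set{C}|}e^{-v^2|\set{C}|/2}\le4ke^{-v^2\T/4},
\]
where we used $\frac12-5\beta\ge\frac14$. As $\T\to\infty$, the moments $\E[\kappa(V_5)^2]$ are bounded for large $n$. The Cauchy--Schwarz inequality now yields \eqref{eq:UI}.

\subsection{Misordered pairs}
Let $\set{Z}$ be the event that $\set{G}$ holds, $\T>\M/4$, and the middle sum of the $\tilde L_j$ is nonnegative. On $\set{G}\setminus\set{Z}$, the test outputs the indices of the $\T$ largest $\tilde L_j$.

Let $\set{H}$ be the event of Lemma~\ref{lem:compare} for $\dlr$, and suppose that $(\set{H}\cap\set{G})\setminus\set{Z}$ occurs. Then there are $i\in\set{S}$ and $j\notin\set{S}$ with
\[
g\triangleq L_i-L_j>h,\quad\tilde L_i\le\tilde L_j,\quad L_j\le b\le a\le L_i.
\]
Each class has a regular member, so for small $\gamma$ we have $a\le n\psi'(2)$ and $b\ge n\psi'(-1)$. Hence $a,b\in\set{I}_n$. By \eqref{eq:lip} and $a-b\le g$,
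\[
\|\N_i-\N_j\|_1\le\sqrt n\bigl(W_i(b)+W_j(a)\bigr)+K_1g.
\]
Together with \eqref{eq:ell}, this gives
\begin{align*}
g&\le\ip{\N_i-\N_j}{\ell-\tilde\ell}\\
&\le K_0V_2\bigl(W_i(b)+W_j(a)\bigr)+K_0K_1\gamma g.
\end{align*}
For $K_0K_1\gamma\le1/2$ we conclude that
\[
g\le4K_0V_2\max\{W_i(b),W_j(a)\}.
\]
Also, $g$ is at least as large as each of $h$, $|L_j-a|$, and $|L_i-b|$. By \eqref{eq:sandwich}, one of the following holds:
\begin{align}
\max\{h,|L_j-a|\}&\le4K_0V_3(\{j\})\,W_j(a),\label{eq:altj}\\
\max\{h,|L_i-b|\}&\le4K_0V_3(\{i\})\,W_i(b).\label{eq:alti}
\end{align}

For a fixed $j\notin\set{S}$, let $b_j$ be the largest score $L_{j'}$ among the typical sequences other than $j$. Let $\set{H}_j$ be the event that $a\in\set{I}_n$, $b_j\le a$, and \eqref{eq:altj} holds. The variables $a$, $b_j$, and $V_3(\{j\})$ are independent of sequence $j$. We apply Lemma~\ref{lem:local} conditionally on the other sequences and then use \eqref{eq:sandwich}:
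\begin{align*}
P(\set{H}_j)&\le\E\bigl[\kappa(V_3(\{j\}))\,\I{b_j\le a<L_j}\bigr]\\
&\le\E\bigl[\kappa(V_3)\,\I{b_j\le a<L_j}\bigr].
\end{align*}
The events $\{b_j\le a<L_j\}$ are \emph{disjoint}, and all are contained in $\set{F}\triangleq\{a<b\}$. Hence $\sum_jP(\set{H}_j)\le\E[\kappa(V_3)\mathbf{1}_{\set{F}}]$, with no factor depending on $\M$.

Alternative \eqref{eq:alti} is treated in the same way. With $a_i$ the smallest score among the outliers other than $i$, it leads to the disjoint events $\{L_i<b\le a_i\}\subseteq\set{F}$. Altogether,
\begin{equation}\label{eq:H}
P\bigl((\set{H}\cap\set{G})\setminus\set{Z}\bigr)\le2\,\E[\kappa(V_3)\mathbf{1}_{\set{F}}].
\end{equation}

The ML test errs on $\set{F}$, so $P(\set{F})\le\epsilon^*$. To decouple $\set{F}$ from $V_3$, we use an elementary substitute for disjoint-occurrence inequalities such as \cite{BK}. Divide each class $\set{C}$ into $q\triangleq\lceil1/\beta\rceil$ fixed blocks of size at most $2\beta|\set{C}|$. Let $\set{J}$ range over the $q^2$ unions of one block from each class. Let $\set{F}_{\set{J}}$ be the event that $L_i<L_j$ for some $i\in\set{J}\cap\set{S}$ and $j\in\set{J}\setminus\set{S}$. Then $\set{F}=\bigcup_{\set{J}}\set{F}_{\set{J}}$, and $\set{F}_{\set{J}}$ is independent of $V_5(\set{J})$. By \eqref{eq:sandwich} and \eqref{eq:UI},
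\begin{align*}
\E[\kappa_\eta(V_3)\mathbf{1}_{\set{F}}]&\le\sum_{\set{J}}P(\set{F}_{\set{J}})\,\E[\kappa_\eta(V_5(\set{J}))]\\
&\le q^2\epsilon^*\,\E[\kappa_\eta(V_5)]=o(\epsilon^*).
\end{align*}
Since $\kappa\le\kappa(\eta)+\kappa_\eta$, Lemma~\ref{lem:compare}, \eqref{eq:G}, and \eqref{eq:H} give
\begin{equation}\label{eq:master}
\epsilon(\dlr)\le\bigl(e^h+2\kappa(\eta)+o(1)\bigr)\epsilon^*+P(\set{Z}).
\end{equation}

\subsection{Reversal of the two classes}
It remains to bound $P(\set{Z})$, for which we may assume that $\T>\M/4$. Let $m\triangleq\min\{\mg,3\}$, and rank the $\tilde L_j$ in decreasing order. On $\set{Z}$, the scores of ranks $\T+1,\dots,\T+m$ have a nonnegative sum, because they are the $m$ largest middle scores. At least $m$ of the first $\T+m$ ranks belong to typical sequences. Hence some $m$ typical sequences have $\sum\tilde L_j\ge0$, and by \eqref{eq:ell} they have $\sum L_j\ge-mnK_0\gamma$. The union bound and the Chernoff bound with parameter $s_0$ give
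\begin{equation}\label{eq:Z}
P(\set{Z})\le e^{-mn(C-R_n-K_0\gamma)}.
\end{equation}
Since $R_n-\frac{\log4}{n}\le r_n\le R_n$, it follows from \eqref{eq:C} and \eqref{eq:alpha} that
\begin{equation}\label{eq:alphaC}
C-R_n\le\alpha_n^*\le2[C-R_n]^++\frac{\log4}{n}.
\end{equation}
As $\alpha_n^*\ge\alpha_0$, this implies $C-R_n\ge\alpha_n^*/2-o(1)$.

If $m=3$, the exponent in \eqref{eq:Z} is therefore at least $\alpha_n^*+\alpha_0/2-3K_0\gamma-o(1)$. For $\gamma<\alpha_0/(6K_0)$, Lemma~\ref{lem:ml} gives $P(\set{Z})=o(\epsilon^*)$, and \eqref{eq:master} yields
\[
\varlimsup_{n\to\infty}\epsilon(\dlr)/\epsilon^*\le e^h+2\kappa(\eta).
\]
The test depends on none of $h,\eta,\beta,\gamma$, and the function $\kappa$ depends only on $(\pi,\mu,h)$. Letting first $\eta\downarrow0$ and then $h\downarrow0$ proves (a).

If $m=2$, the exponent in \eqref{eq:Z} is at least $\alpha_n^*-2K_0\gamma-o(1)$. Part (b) follows from \eqref{eq:master} and Lemma~\ref{lem:ml} as $\gamma\downarrow0$. If $m=1$, part (c) follows in the same way from \eqref{eq:Z} and the first inequality in \eqref{eq:alphaC}.\hfill\IEEEQED

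\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Let $\mathbf{y}$ denote the whole array of observations, and put $f(\mathbf{y})\triangleq\max_{\set{A}\in\bar{\set{S}}}P_{\set{A}}(\mathbf{y})$. Bounding the maximal error probability by the average, we have
\begin{align}
1-\epsilon^*_{\pi,\mu}&=|\bar{\set{S}}|^{-1}\sum_{\mathbf{y}}f(\mathbf{y}),\label{eq:avg1}\\
1-\epsilon_{\pi,\mu}(\delta)&\le|\bar{\set{S}}|^{-1}\sum_{\mathbf{y}}\E\bigl[P_{\delta(\mathbf{y})}(\mathbf{y})\bigr],\label{eq:avg2}
\end{align}
where $\E$ here averages only over the randomization of the test.

\subsection{Margins one and two}
For the reversed pair $(\mu,\pi)$, the outlier set $\set{A}$ induces the law $P_{\set{A}^c}$. Put $f'\triangleq\max_{\set{A}\in\bar{\set{S}}}P_{\set{A}^c}$. Writing a sum of two numbers as their maximum plus their minimum, we get
\[
P_\delta+P_{\delta^c}\le f+f'-\min\{f,f'\}+\sum_{\set{A}\in\bar{\set{S}}}\sqrt{P_{\set{A}}P_{\set{A}^c}}.
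\]
Each square root sums over $\mathbf{y}$ to $e^{-n\M B}$. Applying \eqref{eq:avg1} and \eqref{eq:avg2} to both pairs gives
\begin{equation}\label{eq:swap}
\epsilon_{\pi,\mu}(\delta)+\epsilon_{\mu,\pi}(\delta)\ge\epsilon^*_{\pi,\mu}+\epsilon^*_{\mu,\pi}+\Gamma-e^{-n\M B},
\end{equation}
where $\Gamma\triangleq|\bar{\set{S}}|^{-1}\sum_{\mathbf{y}}\min\{f(\mathbf{y}),f'(\mathbf{y})\}$.

Let $\mg\in\{1,2\}$, and let $\Delta_{\mg}$ be the sum of $\min\{\pi^{\otimes\mg n},\mu^{\otimes\mg n}\}$ over all $\mg$-tuples of sequences. If $\Lambda$ is the total score of a tuple, then the summand equals
\[
e^{-\mg nC}\,Q_{s_0}^{\otimes\mg n}\,\min\{e^{-s_0\Lambda},e^{(1-s_0)\Lambda}\}.
\]
Scores have mean zero under $Q_{s_0}$, so \eqref{eq:BElow} gives $\Delta_{\mg}\ge ce^{-\mg nC}/\sqrt n$. Fix $0<\tau<\min\{D(\pi\|\mu),D(\mu\|\pi)\}$. By Hoeffding's inequality, the tuples with some score outside $[-n\tau,n\tau]$ contribute at most $Ke^{-\mg nC-cn}=o(\Delta_{\mg})$.

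Now restrict the sum defining $\Gamma$ to arrays with $\T$ scores above $n\tau$, $\T$ scores below $-n\tau$, and $\mg$ scores in between. The three index groups can be chosen in $|\bar{\set{S}}|\binom{\T+\mg}{\mg}$ ways. On such an array, $f$ and $f'$ both assign $\mu$ to the upper group and $\pi$ to the lower group. To the middle group, $f$ assigns $\pi$ and $f'$ assigns $\mu$. The outer groups contribute a factor of at least $(1-e^{-cn})^{2\T}$, which tends to one because $\T$ is subexponential. Hence
\begin{equation}\label{eq:Gamma}
\Gamma\ge(1-o(1))\binom{\T+\mg}{\mg}\Delta_{\mg}.
\end{equation}

For $\mg=1$ we obtain $\Gamma\ge ce^{-nC}/\sqrt n$. Since $\M\ge3$ and $C<2B$, the last term of \eqref{eq:swap} is $o(\Gamma)$. This proves (a).

In the setting of (b), exchanging the two letters interchanges $\pi$ and $\mu$ and changes the sign of $\ell$. Therefore $\epsilon^*_{\pi,\mu}=\epsilon^*_{\mu,\pi}=\epsilon^*$, and the law of a score under $\mu$ is the law of its negative under $\pi$. If $\Lambda$ is the sum of two independent scores under $\pi$, it follows that
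\[
\Delta_2=\Pr(\Lambda\ge0)+\Pr(\Lambda>0).
\]
It also follows that the ML test ranks a given typical sequence above a given outlier with probability $\Delta_2/2$. Thus $\epsilon^*\le\T(\T+2)\Delta_2/2$, and \eqref{eq:Gamma} yields $\Gamma\ge(1-o(1))\epsilon^*$. Finally, $e^{-n\M B}\le e^{-4nB}=o(\epsilon^*)$ by Lemma~\ref{lem:ml}. The right-hand side of \eqref{eq:swap} is thus at least $(3-o(1))\epsilon^*$, which proves (b).

\subsection{A bounded number of outliers}
Passing to a subsequence, we may assume that $\T$ is constant. We shall find two nearby outlier distributions whose ML tests disagree too often for one test to imitate both.

\emph{Choice of the two distributions.} Parametrize the open simplex by $\mu_\vartheta\propto\pi e^{\vartheta}$, where $\vartheta$ lies in the $(k-1)$-dimensional space of vectors with zero sum. This map is a diffeomorphism. For each $n$, the ratio $\epsilon_{\pi,\mu_\vartheta}(\delta)/\epsilon^*_{\pi,\mu_\vartheta}$ is continuous in $\vartheta$.

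Suppose that (c) fails. By Egorov's theorem, the ratio then tends to one uniformly on a set $\Theta$ of positive measure. Let $\vartheta\in\Theta\setminus\{0\}$ be a Lebesgue density point of $\Theta$. As $k\ge3$, there is a unit vector $v$ with zero sum that is orthogonal to $\vartheta$. By the density property, there are vectors $v_n\to v$ with $\vartheta+v_n/\sqrt n\in\Theta$ for large $n$. Put
\[
\mu\triangleq\mu_\vartheta,\qquad\mu'\triangleq\mu_{\vartheta+v_n/\sqrt n}.
\]
From here on, primes refer to the pair $(\pi,\mu')$; in particular, $f'$ is its maximal likelihood. Let $\zeta\triangleq\ell'-\ell=\log(\mu'/\mu)$, and let $Q\triangleq Q_{1/2}$ for the pair $(\pi,\mu)$. Then $\|\zeta\|_\infty=O(n^{-1/2})$ and $\ip{v}{\ell}=0$. For every vector $U$ with zero sum, $\ip{U}{\zeta}=\ip{U}{v_n}/\sqrt n$.

\emph{An upper bound.} The joint law of an outlier $i$ and a typical sequence $j$ has density
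\begin{equation}\label{eq:pairdens}
e^{-2nB}e^{(L_i-L_j)/2}
\end{equation}
with respect to two independent i.i.d.\ $Q$ sequences. Summing \eqref{eq:BEup} over unit intervals gives $P(L_j\ge L_i)\le Ke^{-2nB}/\sqrt n$. By the union bound,
\[
e^{2nB}\epsilon^*_{\pi,\mu}\le K\,\T(\M-\T)/\sqrt n.
\]
The same holds for $\mu'$, because the Berry--Esseen constants are uniform near $\mu$. Uniform convergence on $\Theta$ therefore shows that
\begin{multline*}
\Xi\triangleq e^{2nB}\bigl(\epsilon_{\pi,\mu}(\delta)-\epsilon^*_{\pi,\mu}\bigr)\\
+e^{2nB'}\bigl(\epsilon_{\pi,\mu'}(\delta)-\epsilon^*_{\pi,\mu'}\bigr)
\end{multline*}
satisfies
\begin{equation}\label{eq:Xi}
\Xi=o\bigl(\T(\M-\T)/\sqrt n\bigr).
\end{equation}

\emph{Pairs on which the ML tests disagree.} Let $\set{D}$ be the set of pairs $(\N,\tilde{\N})$ of count vectors, both within sup-distance $K_3\sqrt n$ of $nQ$, such that
\begin{equation}\label{eq:D}
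\ip{\N-\tilde{\N}}{\ell}\ge1,\qquad\ip{\N-\tilde{\N}}{\ell'}\le-1.
\end{equation}
We claim that $|\set{D}|\ge cn^{k-3/2}$ for a suitable constant $K_3$.

There are at least $cn^{(k-1)/2}$ choices of $\tilde{\N}$ within $\sqrt n$ of $nQ$. To choose $U=\N-\tilde{\N}$, fix a constant $\lambda>0$ and letters $y_1,y_2$ with $\ell(y_1)\ne\ell(y_2)$. For each of the other $k-2$ letters, pick an integer $U(y)$ within $\sqrt n$ of $-\lambda\sqrt n\,v(y)$. This can be done in at least $n^{(k-2)/2}$ ways. Then pick integers $U(y_1)$ and $U(y_2)$ such that $U$ has zero sum and
\[
1\le\ip{U}{\ell}\le1+|\ell(y_1)-\ell(y_2)|.
\]
The vector $v$ has zero sum and is orthogonal to $\ell$. Solving the two linear constraints for the coordinates $y_1,y_2$ therefore shows that $\|U+\lambda\sqrt n\,v\|_\infty\le K\sqrt n$, with $K$ independent of $\lambda$. Hence $\ip{U}{\ell'}\le K-\lambda\ip{v}{v_n}$, which is at most $-1$ for a large fixed $\lambda$ and all large $n$. This proves the claim.

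By Stirling's formula, every count vector within $K_3\sqrt n$ of $nQ$ has probability at least $cn^{-(k-1)/2}$ under $Q$. With \eqref{eq:pairdens} and \eqref{eq:D}, we obtain for an outlier $i$ and a typical sequence $j$ that
\begin{equation}\label{eq:Dprob}
P\bigl((\N_i,\N_j)\in\set{D}\bigr)\ge ce^{-2nB}/\sqrt n.
\end{equation}

\emph{A lower bound.} Let $\Omega$ be the set of arrays for which there are a set $\set{A}_0$ of $\T-1$ indices and two further indices $i,j$ such that
\begin{itemize}
\item $(\N_i,\N_j)\in\set{D}$,
\item $\|\N_t-n\mu\|_\infty\le k\sqrt n$ for $t\in\set{A}_0$, and
\item $\|\ty_t-\pi\|_\infty\le\gamma$ for all remaining $t$.
\end{itemize}
Since $\psi'(0)<\psi'(1/2)<\psi'(1)$, for small $\gamma$ and large $n$ the scores of these three groups are separated by order $n$, under both $\ell$ and $\ell'$. So the array determines $(\set{A}_0,i,j)$. By \eqref{eq:D}, under $\mu$ the set $\set{A}_0\cup\{i\}$ is at least $e$ times as likely as any other set. Under $\mu'$, the same is true of $\set{A}_0\cup\{j\}$.

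On $\Omega$, for $t\in\set{A}_0$ we have
\[
\ip{\N_t}{\zeta}=-nD(\mu\|\mu')+O(1)=O(1),
\]
while $\ip{\N_i}{\zeta}=n\ip{Q}{\zeta}+O(1)$. Moreover,
\[
B-B'=\log\sum_yQ(y)e^{\zeta(y)/2}=\tfrac12\ip{Q}{\zeta}+O(1/n).
\]
We bound $f'$ from below by the likelihood of $\set{A}_0\cup\{i\}$ under $\mu'$, which is $f\exp\sum_{t\in\set{A}_0\cup\{i\}}\ip{\N_t}{\zeta}$. Because $\T$ is constant, this gives
\[
e^{2nB'}f'\ge c\,e^{2nB}f\quad\text{on }\Omega.
\]

Whatever the test outputs on an array in $\Omega$, the output differs from at least one of the two ML sets. For the corresponding pair, it loses at least a fraction $1-1/e$ of the maximal likelihood. By \eqref{eq:avg1} and \eqref{eq:avg2},
\[
\Xi\ge c\,e^{2nB}\,|\bar{\set{S}}|^{-1}\sum_{\mathbf{y}\in\Omega}f(\mathbf{y}).
\]
There are $|\bar{\set{S}}|\,\T(\M-\T)$ triples $(\set{A}_0,i,j)$. For each triple, the sum of $f$ is the probability under $P_{\set{A}_0\cup\{i\}}$ of the three independent conditions above. The first is bounded from below in \eqref{eq:Dprob}. The second has probability at least $2^{-\T}$ by Chebyshev's inequality. The third has probability $1-o(1)$ because $\M$ is subexponential. Hence $\Xi\ge c\,\T(\M-\T)/\sqrt n$, which contradicts \eqref{eq:Xi} and proves (c).\hfill\IEEEQED

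\begin{thebibliography}{99}
\bibitem{Li} Y.~Li, S.~Nitinawarat, and V.~V. Veeravalli, ``Universal outlier hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, pp.~4066--4082, 2014.

\bibitem{GKMT} B.~C. Geiger, T.~Koch, J.~Mihaljevi\'c, and M.~Toller, ``Universal outlier hypothesis testing via mean- and median-based tests,'' arXiv:2601.00712, 2026.

\bibitem{Bu} Y.~Bu, S.~Zou, and V.~V. Veeravalli, ``Linear-complexity exponentially-consistent tests for universal outlying sequence detection,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.

\bibitem{Diao} J.~Diao, J.~Wang, and L.~Zhou, ``Exponentially consistent low complexity tests for outlier hypothesis testing with distribution uncertainty,'' arXiv:2505.00558, 2025.

\bibitem{Zhou} L.~Zhou, Y.~Wei, and A.~Hero, ``Second-order asymptotically optimal outlier hypothesis testing,'' arXiv:2009.03505, 2020.

\bibitem{Zou} S.~Zou, Y.~Liang, H.~V. Poor, and X.~Shi, ``Nonparametric detection of anomalous data streams,'' arXiv:1405.2294, 2014.

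\bibitem{Wang} L.~Wang, ``Chernoff-Stein-type exponent in testing between two outlier distributions,'' arXiv:2608.05933, 2026.

\bibitem{BG} P.~Boroumand and A.~Guill\'en i F\`abregas, ``Universal Neyman--Pearson classification with a partially known hypothesis,'' \emph{Inf. Inference}, vol.~13, iaae010, 2024.

\bibitem{FM} M.~Feder and N.~Merhav, ``Universal composite hypothesis testing: A competitive minimax approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, pp.~1504--1517, 2002.

\bibitem{Gao} C.~Gao, Z.~Ma, A.~Y. Zhang, and H.~H. Zhou, ``Achieving optimal misclassification proportion in stochastic block models,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.

\bibitem{Dreveton} M.~Dreveton, A.~G\"ozeten, M.~Grossglauser, and P.~Thiran, ``Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models,'' arXiv:2402.15432, 2024.

\bibitem{BR} R.~R. Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, pp.~1015--1027, 1960.

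\bibitem{LeCam} L.~Le~Cam, ``On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates,'' \emph{Univ. California Publ. Statist.}, vol.~1, 1953.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\bibitem{BK} J.~van~den Berg and H.~Kesten, ``Inequalities with applications to percolation and reliability,'' \emph{J. Appl. Probab.}, vol.~22, pp.~556--569, 1985.
\end{thebibliography}

\end{document}
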